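\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Spiking networks with arbitrary excitatory weights]{Poincar\'e constants and loss of memory for spiking networks with arbitrary excitatory weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider networks of $N$ Galves--L\"ocherbach neurons with excitatory synapses, no leak, potentials truncated at a level $m$, and a continuous nondecreasing intensity $\phi$ with $\phi(0)>0$. We determine, in two regimes, the growth in $N$ of the Poincar\'e constant of the invariant measure, maximised over all weights. If $\phi$ is concave with $\phi(m)<2\phi(0)$, or Lipschitz with $m\operatorname{Lip}(\phi)<\phi(0)$, the order is $N(\log N)^2$. If $\phi$ grows at least linearly and $m$ is large, the growth is exponential. In that case there are networks of bounded degree which keep a number of bits proportional to $N$ for an exponentially long time. The first result rests on a uniqueness and loss of memory theorem for countable networks with arbitrary nonnegative weights and memory kernels. Its only hypothesis is a bound on the variation of $\phi$, and in that generality the constant in the bound cannot be improved.
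\end{abstract}

\maketitle

\section{Introduction}

This paper is about the best constant $C(W)$ in the Poincar\'e inequality
\begin{equation}\label{PI}
\Var_\pi(f)\le C(W)\,\pi\big(\Gamma(f,f)\big)
\end{equation}
for the invariant measure of a network of $N$ spiking neurons with synaptic weights $W$. The dynamics is the pure jump version of the model of Galves and L\"ocherbach \cite{GL}, for which Hodara and Papageorgiou \cite{HP} proved \eqref{PI} with a finite constant. Neural systems are large, so the use of such an inequality depends on how its constant grows with $N$. We study
\[
C_N=\sup_W C(W),
\]
the supremum being over all nonnegative weights. The answer depends on the level $m$ at which the potentials are truncated. For a nondecreasing, locally Lipschitz intensity that is positive at zero and grows at least linearly, we show that
\[
C_N\asymp N(\log N)^2\quad\text{for small }m,\qquad\qquad \log C_N\asymp N\quad\text{for large }m .
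\]
We first recall the biological setting and define the process.

\subsection{the neuroscience framework}
A neuron emits spikes at a rate that increases with its membrane potential. A spike raises the potentials of the neurons to which it is sent, and returns the potential of the emitting neuron to zero. The rate at potential zero is the spontaneous activity.

A basic question is whether such a network forgets its past. The usual sufficient conditions ask for weak synapses. One can also ask which properties of the \emph{single neuron} force every network made of it to forget, however it is wired, and which allow some network to remember. The two regimes above give answers to these questions.

\subsection{the model}
Throughout, $\phi:\R_+\to\R_+$ is continuous and nondecreasing, with $\phi(0)=\delta>0$. Let $I$ be a countable set of neurons, and let $(\Pi^i)_{i\in I}$ be independent Poisson measures of unit intensity on $\R\times\R_+$. We call them the \emph{noise}. For $j\ne i$, let $g_{j\to i}:(0,\infty)\to\R_+$ be a measurable kernel. The spike trains $\mathcal N^i\subset\R$ and the potentials $X^i_t\in[0,\infty]$ are related by
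\begin{gather}
X^i_t=\sum_{j\ne i}\ \sum_{s\in\mathcal N^j,\ L^i_t<s<t}g_{j\to i}(t-s),\label{pot}\\
t\in\mathcal N^i\iff \Pi^i\text{ has an atom }(t,z)\text{ with }z\le\phi(X^i_t),\label{spike}
\end{gather}
where $L^i_t$ is the last spike of $i$ before $t$. We use this general form only for bounded $\phi$, with $\phi(\infty)=\sup\phi$. Solutions are adapted to a filtration with respect to which the noise is Poisson. For a solution on $(0,\infty)$, the sum is restricted to $s>0$, and an $\mathcal F_0$-measurable \emph{initial term} $x^i(t)\in[0,\infty]$ is added until the first spike of $i$.

The compact pure jump Markov process (PJMP) is obtained by taking $I=\{1,\dots,N\}$, constant kernels $g_{j\to i}\equiv W_{j\to i}\ge0$, and the intensity $\phi_m=\phi(\cdot\wedge m)$, with $0<m<\infty$. The truncated potentials then have generator
\begin{equation}\label{gen}
\mathcal Lf(x)=\sum_{i=1}^N\phi(x^i)\big[f(\Delta_ix)-f(x)\big],\qquad
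(\Delta_ix)^j=\begin{cases}(x^j+W_{i\to j})\wedge m,&j\ne i,\\ 0,&j=i.\end{cases}
\end{equation}
In \cite{HP} an input that would exceed $m$ is discarded, rather than truncated. Theorem \ref{large} and the lower bound in Theorem \ref{small} hold for both conventions. The upper bounds in Theorem \ref{small} are proved for \eqref{gen} only.

Suppose that in a time interval of length one every neuron has an atom of height at most $\delta$, and no atom of height in $(\delta,\phi(m)]$. Then the final configuration does not depend on the initial one. This event has probability
\begin{equation}\label{doeblin}
\big((1-e^{-\delta})\,e^{\delta-\phi(m)}\big)^N .
\end{equation}
Hence the PJMP has a unique invariant measure $\pi$, with finite support, and its stationary version is a function of the noise.

\subsection{Poincar\'e inequalities and loss of memory}
We write $P_t$ for the semigroup of the PJMP. Its carr\'e du champ is
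\[
\Gamma(f,f)(x)=\frac12\sum_{i=1}^N\phi(x^i)\big[f(\Delta_ix)-f(x)\big]^2 .
\]
The proof of \eqref{PI} in \cite{HP} uses paths between configurations, and its constant involves $1/\min\pi$. Further inequalities for a fixed network are in \cite{HP2,Pa}. For infinite networks, uniqueness and loss of memory were proved in \cite{GL}, in discrete time, for Lipschitz intensities, summable weights and large spontaneous activity. Versions in continuous time, again with conditions on the weights, are in \cite{HL}. For Hawkes processes without reset see \cite{BM}, and \cite{Ka} for a relaxation of the Lipschitz condition.

In the opposite direction, the phase transition of \cite{FGGL} and the metastability of \cite{LM} concern the survival of activity in leaky networks with $\phi(0)=0$. The metastable networks of \cite{YT} use inhibition and exponential intensities.

The difficulty in bounding $C_N$ from above is that the weights and degrees are unrestricted, while the reset rules out the usual monotone coupling. We use the fact that a neuron with many strong inputs also receives many strong spontaneous inputs, which hide any single spike. For locally absolutely continuous $\phi$, put
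\[
V(\phi)=\int_0^\infty \operatorname*{ess\,sup}_{y\ge x}\phi'(y)\,dx .
\]
For concave $\phi$ this is $\sup\phi-\delta$, so that $V(\phi)<\delta$ means $\sup\phi<2\inf\phi$. Also $V(\phi_m)\le m\operatorname{Lip}(\phi_m)$.

\begin{theorem}\label{general}
Let $\phi$ be locally absolutely continuous with $V=V(\phi)<\delta$. For every countable $I$ and all nonnegative kernels, the following hold.
\begin{itemize}
\item[(i)] Equations \eqref{pot}--\eqref{spike} have a unique solution on $\R$, and it is stationary.
\item[(ii)] Any two solutions on $(0,\infty)$ driven by the same noise satisfy
\[
\sup_{i\in I}\E\big|\phi(X^i_t)-\phi(\tilde X^i_t)\big|\le Ve^{-(\delta-V)t}.
\]
\end{itemize}
Conversely, for every $v>\delta$ there are an intensity with $\phi(0)=\delta$ and $V(\phi)=v$, a network, and two solutions on $(0,\infty)$ whose mean firing rates stay a positive distance apart.
\end{theorem}

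No summability in $j$ or integrability in $t$ is asked of the kernels. For the PJMP we obtain the exact order of $C_N$.

\begin{theorem}\label{small}
Consider the PJMP \eqref{gen}, with $\phi_m$ absolutely continuous and $\kappa=\delta-V(\phi_m)>0$. Then, for all weights and all $x$,
\begin{equation}\label{mix}
\|P_t(x,\cdot)-\pi\|_{TV}\le \frac{\delta}{\kappa}\,Ne^{-\kappa t/2}.
\end{equation}
Moreover, there are $c,C>0$ depending only on $\phi_m$ such that, for large $N$,
\[
cN(\log N)^2\le C_N\le CN(\log N)^2 .
\]
\end{theorem}

For large $m$ the behaviour is very different. The growth condition below is that of \cite{HP}.

\begin{theorem}\label{large}
Assume that $\phi(x)\ge c_0x$ for some $c_0>0$. There are $m_0,R,\tau,c>0$ depending only on $\phi$ such that, for every $m\ge m_0$ and all large $N$, some PJMP with $N$ neurons and with in-degrees and out-degrees at most $R$ has the following properties.
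\begin{itemize}
\item[(i)] There are at least $2^{cN}$ configurations $x_\sigma$ and a decoding rule such that, starting from $x_\sigma$, with probability at least $1-e^{-cN}$ the rule recovers $\sigma$ from the spike counts in $(j\tau,(j+1)\tau]$, for every integer $0\le j\le e^{cN}$.
\item[(ii)] $C(W)\ge e^{cN}$.
\end{itemize}
On the other hand, $C_N\le e^{CN}$ for every $m$, with $C$ depending only on $\phi_m$.
\end{theorem}

After rescaling time and potentials, the two theorems give the following for the linear intensity, whose uncapped version is studied in \cite{BT}.

\begin{cor}
There is an absolute constant $\rho$ such that, for the PJMP \eqref{gen} with $\phi(x)=\delta+x$, one has $C_N\asymp N(\log N)^2$ if $m<\delta$, and $\log C_N\asymp N$ if $m\ge\rho\delta$.
\end{cor}

We do not know what happens between the two regimes. In particular, the example in Theorem \ref{general} has nonconstant kernels and a nonconcave intensity, so it does not show that the bound $m<\delta$ is sharp.

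Theorem \ref{large} is proved by building a reliable NOR gate from excitatory neurons. The gate exploits the fact that a strong excitatory pulse can switch activity off by synchronising a population, which was observed in another model in \cite{Gu}. Reliable computation with noisy elements goes back to \cite{vN}, and to \cite{Ma} for spiking neurons with inhibition. The error correction follows \cite{Ta,SS}. Expander codes were used for Hopfield networks with signed weights in \cite{CF}.

The three theorems are proved in sections \ref{s2}, \ref{s3} and \ref{s4}.

\section{proof of the loss of memory for general networks}\label{s2}

\subsection{Technical results}
Assume $V<\delta$, and write $\kappa=\delta-V$ and $M=\sup\phi$. The function
$\Psi(x)=\int_0^x\operatorname*{ess\,sup}_{y\ge z}\phi'(y)\,dz$
is concave and increases from $0$ to $V$. It satisfies $|\phi(x)-\phi(y)|\le|\Psi(x)-\Psi(y)|$.

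A \emph{rate field} is a family $\lambda=(\lambda^i_t)$ of predictable processes with values in $[\delta,M]$. It defines spike trains, by keeping the atoms $(t,z)$ of $\Pi^i$ with $z\le\lambda^i_t$. These define potentials through \eqref{pot}, and we set $(\T\lambda)^i_t=\phi(X^i_t)$. As in \cite{BM}, solutions are fixed points of $\T$. Atoms of height at most $\delta$ are always kept, and we call them \emph{spontaneous}.

\begin{lemma}\label{key}
Let $\lambda,\tilde\lambda$ be rate fields on $(0,\infty)$, with arbitrary initial terms, and let $q\ge0$. If
$\E|\lambda^j_s-\tilde\lambda^j_s|\le Ve^{-\kappa s}+q$
for all $j$ and all $s<t$, then for all $i$
\[
\E\big|(\T\lambda)^i_t-(\T\tilde\lambda)^i_t\big|\le Ve^{-\kappa t}+qV/\delta .
\]
\end{lemma}

\begin{proof}
Fix $i$, $t$ and a finite set $J\subset I\setminus\{i\}$, and write $w_j(s)=g_{j\to i}(t-s)$. Let $(A_s)_{0\le s<t}$ start from $x^i(t)$, increase by $w_j(s)$ when $j\in J$ spikes at time $s$, and return to zero when $i$ spikes. Define $\tilde A$ in the same way from $\tilde\lambda$. As $J$ increases, $A_{t-}$ increases to $X^i_t$. It is therefore enough to prove the bound for $\E|\Psi(A_{t-})-\Psi(\tilde A_{t-})|$.

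Let $Z_s$ be the sum of the $w_j(r)$ over the spontaneous atoms of the neurons $j\in J$ at times $r\in(s,t)$. Put $H_s(x)=\E\Psi(x+Z_s)$. This function is concave, nondecreasing and at most $V$. It is Lipschitz in $s$, and
\begin{equation}\label{back}
\partial_sH_s(x)=-\delta\sum_{j\in J}\big[H_s(x+w_j(s))-H_s(x)\big]
\end{equation}
for almost every $s$. We compute the drift of
\[
F_s=e^{-\delta(t-s)}\big|H_s(A_s)-H_s(\tilde A_s)\big| .
\]
\begin{itemize}
\item A spontaneous spike of $j\in J$ preserves the order of $A$ and $\tilde A$. By \eqref{back}, the contribution of these spikes cancels the time derivative of $H_s$.
\item Spontaneous spikes of $i$ contribute $-\delta F_s$, which cancels the derivative of the exponential.
\item Any other spike common to both systems does not increase $F$. For $j\in J$ this follows from concavity.
\item A spike of $j\in J$ in one system only increases $F$ by at most $e^{-\delta(t-s)}[H_s(w_j(s))-H_s(0)]$, again by concavity.
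\item A spike of $i$ in one system only increases $F$ by at most $e^{-\delta(t-s)}[V-H_s(0)]$.
\end{itemize}
Let $k(u)=e^{-\delta u}[V-H_{t-u}(0)]$. By \eqref{back} at $x=0$, the bounds in the last two items, summed over $J\cup\{i\}$, add up to exactly $-k'(t-s)/\delta$. A spike of neuron $j$ in one system only occurs at rate $|\lambda^j_s-\tilde\lambda^j_s|$. Since $F_0\le k(t)$, we obtain
\[
\E F_{t-}\le k(t)-\frac1\delta\int_0^tk'(u)\big(Ve^{-\kappa(t-u)}+q\big)\,du .
\]
Whatever the kernels are, $k(0)=V$ and $0\le k(u)\le Ve^{-\delta u}$. The term containing $q$ is thus at most $qV/\delta$. After an integration by parts, the remaining terms equal
\[
\frac\kappa\delta k(t)+\frac{V^2}\delta e^{-\kappa t}+\frac{V\kappa}\delta\int_0^tk(u)e^{-\kappa(t-u)}du .
\]
This is at most
\[
\frac{V\kappa}\delta e^{-\delta t}+\frac{V^2}\delta e^{-\kappa t}+\frac{V\kappa}\delta\big(e^{-\kappa t}-e^{-\delta t}\big)=Ve^{-\kappa t}.\qedhere
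\]
\end{proof}

\subsection{proof of Theorem \ref{general}}
For two solutions on $(0,\infty)$, let $q\ge0$ be the smallest number for which the hypothesis of Lemma \ref{key} holds at all times. The lemma gives $q\le qV/\delta$. Hence $q=0$, which is (ii).

For rate fields on $\R$, apply the lemma with the time origin at $-T$, the earlier spikes providing the initial terms. Letting $T\to\infty$ shows that $\T$ contracts the distance $\sup_{i,t}\E|\lambda^i_t-\tilde\lambda^i_t|$ by the factor $V/\delta$. This gives uniqueness. The field $\limsup_n\T^n(\delta)$ is predictable and is a fixed point. It is a function of the noise that commutes with time shifts, so it is stationary. This proves (i).

For the converse, write $v=K(1+\eta)$ with $K>\delta$ and $\eta>0$, and take
\[
\phi(x)=\delta+K\min\{(x-1)^+,\eta\},\qquad M=\delta+K\eta .
\]
Then $V(\phi)=v$ and $M>(1+\eta)\delta$. So there are $\theta,\gamma>0$ with
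\[
\theta(\delta+\gamma)<1,\qquad \theta(M-\gamma)>1+\eta .
\]
Let $I$ be the rooted $n$-ary tree. Each neuron receives input from its $n$ children through the kernel $\frac{\theta}{ns}1_{(s,2s]}$. We choose $s$ with $4M^2s\le\gamma$, and then $n$ large. Because of the delay, solutions can be constructed on successive intervals of length $s$. We take as past independent Poisson trains, either all of rate $\delta$ or all of rate $M$.

The trains of the children of a neuron are independent, and each is dominated by a Poisson process of rate $M$. So the input at time $t$, ignoring the reset, has variance $O(1/n)$. If all mean rates up to time $t-s$ are at most $\delta+\gamma$, this input is at most $1$ with probability $1-O(1/n)$. The mean rate at time $t$ is then at most $\delta+\gamma$. If they are all at least $M-\gamma$, the input is at least $1+\eta$ with probability $1-O(1/n)$. A reset in $(t-2s,t)$ has probability at most $2Ms$, so the mean rate at time $t$ is then at least $M-\gamma$. By induction both bounds hold forever, and $M-\gamma>\delta+\gamma$. \qed

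\section{proof of the Poincar\'e inequality for small $m$}\label{s3}

\subsection{Technical results}
The first lemma is a form of the known principle that nonreversibility gives at most a quadratic speed-up; see \cite{CLP}.

\begin{lemma}\label{mixPI}
If $\|P_T(x,\cdot)-\pi\|_{TV}\le1/8$ for all $x$, then $C(W)\le4\big(T+N\phi(m)T^2\big)$.
\end{lemma}

\begin{proof}
The operator $P_T-\pi$ has norm at most $1/4$ on $L^\infty(\pi)$ and at most $2$ on $L^1(\pi)$. By interpolation its norm on $L^2(\pi)$ is at most $2^{-1/2}$. In the stationary process, therefore,
\[
\E\big(f(X_T)-f(X_0)\big)^2\ge(2-\sqrt2)\Var_\pi(f)\ge\tfrac12\Var_\pi(f).
\]
Let $\Lambda=N\phi(m)$. The process is the chain with kernel $\mathrm{Id}+\mathcal L/\Lambda$, run at the times of an independent Poisson process of rate $\Lambda$. One stationary step changes $f$ by $2\pi(\Gamma(f,f))/\Lambda$ in mean square, and $n$ steps by at most $n^2$ times as much. So the left side is at most $2(T+\Lambda T^2)\pi(\Gamma(f,f))$.
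\end{proof}

The loss of a factor $N$ in this lemma is real. With two types of synapses the potentials record a random walk, and a new spike does little more than shift this walk by one step.

\begin{lemma}\label{lower}
For every $m$ and all large $N$, one has $C_N\ge cN(\log N)^2$, with $c>0$ depending only on $\delta$.
\end{lemma}

\begin{proof}
By adding an isolated neuron if necessary, we may assume that $N$ is even. Give half of the neurons the sign $\xi(j)=1$ and the others the sign $\xi(j)=-1$. For all $i\ne j$, let $W_{j\to i}=\eta$ in the first case and $W_{j\to i}=\sqrt2\,\eta$ in the second. A potential below $m$ then determines the numbers $n_i^+,n_i^-$ of spikes of each sign since the last spike of $i$.

Let $f$ be a bounded function of these numbers. As $\eta\to0$, both sides of \eqref{PI} can be computed as if the spike trains were independent Poisson processes of rate $\delta$. Indeed, suppose that every neuron spikes spontaneously in both $(-2t,-t]$ and $(-t,0]$. Suppose also that there are at most $n$ atoms below $\phi(m)$ in $(-2t,0]$, and that none of them has height in $(\delta,\phi(2n\eta)]$. Then in $(-t,0]$ all potentials are at most $2n\eta$ and all spikes are spontaneous. The probability of this event tends to one when we let $\eta\to0$, then $n\to\infty$, then $t\to\infty$. So it suffices to find a suitable bounded $f$ in the Poisson case.

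Let $J_1,J_2,\dots$ be the neurons that have spiked, listed from the most recent spike backwards. They are independent and uniform. Set
\[
S_k=\sum_{l\le k}\xi(J_l),\qquad \mathcal R=\big\{k\ge0:J_{k+1}\notin\{J_1,\dots,J_k\}\big\}.
\]
If $i$ first appears in position $k_i+1$, then $k_i=n_i^++n_i^-$ and $S_{k_i}=n_i^+-n_i^-$. Hence the configuration determines $\mathcal R$ and the values of $S$ on $\mathcal R$. Let $r(k)=\max(\mathcal R\cap[0,k])$ and $\tilde S_k=S_{r(k)}$. With $K=\lfloor N\log N/20\rfloor$, define
\[
f=\sum_{k=K}^{2K-1}\tilde S_k-\sum_{k=0}^{K-1}\tilde S_k,\qquad \gamma=1+\max_{k<2K}\big(k-r(k)\big).
\]

The number of neurons absent from $J_1,\dots,J_{2K}$ has mean $(1+o(1))N^{9/10}$. By the bounded differences inequality it is at least $N^{9/10}/2$, except with a probability smaller than any power of $N$. While that many neurons are absent, each draw is new with conditional probability at least $N^{-1/10}/2$. So $\PP(\gamma>N^{1/5})$ is also smaller than any power of $N$. Since $\gamma\le2K$, it follows that $\E\gamma^4=O(N^{4/5})$.

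Replacing $\tilde S$ by $S$ changes $f$ by at most $2K\gamma$. It gives $\sum_{l<2K}\min(l,2K-l)\xi(J_l)$, whose variance is at least $2K^3/3$. Therefore $\Var(f)\ge K^3/2$ for large $N$.

Now let $i$ spike, and denote the new quantities by a prime. Then
\[
S'_{k+1}=S_k+\xi(i),\qquad \mathcal R'=\{0\}\cup\big(1+(\mathcal R\setminus\{k_i\})\big).
\]
Thus $\tilde S'_{k+1}=\tilde S_k+\xi(i)$ unless $r(k)=k_i$. There are at most $\gamma$ such exceptions with $k<2K$, and each causes an error of at most $\gamma$. Summing, we find
\[
|f'-f|\le|2\tilde S_{K-1}-\tilde S_{2K-1}|+1+\gamma^2\le|2S_{K-1}-S_{2K-1}|+5\gamma^2 .
\]
Since $\E(2S_{K-1}-S_{2K-1})^2=2K-1$, we get $\E(f'-f)^2\le3K$ for large $N$. So $\E\,\Gamma(f,f)\le3\delta NK/2$, and $C_N\ge K^2/(3\delta N)$.
\end{proof}

\subsection{proof of Theorem \ref{small}}
Run two copies of the PJMP with the same noise. They agree at time $t$ if, during $(t/2,t]$, every neuron spikes spontaneously and no spike occurs in one copy only. By Theorem \ref{general} applied to $\phi_m$, this fails with probability at most
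\[
Ne^{-\delta t/2}+N\,\frac{V(\phi_m)}{\kappa}\,e^{-\kappa t/2}\le\frac\delta\kappa\,Ne^{-\kappa t/2}.
\]
This proves \eqref{mix}. The upper bound on $C_N$ follows from Lemma \ref{mixPI} with $T=2\kappa^{-1}\log(8\delta N/\kappa)$. The lower bound is Lemma \ref{lower}. \qed

\section{proof of the exponential growth for large $m$}\label{s4}

\subsection{the gate}
The mechanism is as follows. A pool of $n$ weakly excited neurons fires at $n$ different times, and a fast neuron that collects these spikes fires about $n$ times. If the pool receives a very strong input, it fires almost at once, and the collector fires only a few times. Frequent strong excitation of the pool therefore silences a neuron that listens to the collector through a weight of order $1/n$.

Fix an integer $d\ge1$ and let $h=5d+6$. The parameters are
\[
\lambda,\quad G,\quad \eta,\quad k,\quad n,\quad x_0,\quad w,\quad b,
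\]
and they will be chosen in this order. The number $\eta$ is small, the others are large, and $k,n$ are integers. With $Q=2\lambda^2$, $Q'=12Q(d+1)$ and $p=(h-1)k$, we require
\begin{equation}\label{par}
\begin{gathered}
4(4hdG+1)\eta\le1,\qquad 2hQ'\sqrt\eta\le1,\qquad k\ge1/\eta,\\
n\sqrt\eta\ge p(dG+p)+2,\qquad n\ge2dQ'p .
\end{gathered}
\end{equation}
We also require $\phi(Qx_0)\ge\lambda^2\phi(x_0)$. This holds for arbitrarily large $x_0$. Otherwise we would have $\phi(Q^jx)\le\lambda^{2j}\phi(x)$ for some $x>0$ and all $j$, contradicting $\phi(y)\ge c_0y$.

We change the unit of time, so that the intensity becomes $\psi=\phi/(\lambda\phi(x_0))$. Then
\[
\psi(x_0)=1/\lambda,\qquad \psi(Qx_0)\ge\lambda,\qquad \psi(0)\to0\ \text{ as }x_0\to\infty .
\]
By continuity there are $a,u$ with $\psi(a)=k$ and $\psi(u)=\lambda$. We assume from now on that $m\ge m_0=2\max(a,\lambda^2u,nw,b,Qx_0)$.

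A \emph{gate} has at most $d$ inputs, which are output neurons of other gates. It consists of the following neurons.
\begin{itemize}
\item A \emph{line} $A_1,\dots,A_p$. Each input is connected to $A_1$, and $A_j$ to $A_{j+1}$, with weight $a$.
\item $\lceil\lambda/\psi(0)\rceil$ \emph{sources}, which receive no input. Together they spike as a Poisson process with rate in $[\lambda,2\lambda]$.
\item \emph{Pools} numbered $r=1,\dots,d+1$, of $n$ neurons each. Every neuron of pool $r$ receives weight $u$ from every source, and weight $b$ from every $A_j$ with $(5r-3)k\le j\le5rk$. A spike of such an $A_j$ is a \emph{flush} of pool $r$.
\item A \emph{collector} for each pool, which receives weight $w$ from every neuron of that pool.
\item An \emph{output} neuron, which receives weight $4Qx_0/n$ from every collector.
\end{itemize}

An \emph{$x$-mark} of a neuron is an atom of its noise with height at most $\psi(x)$. Almost surely no two atoms are simultaneous. We use two rules, both valid for either convention at the level $m$.
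\begin{itemize}
\item[(R1)] A neuron spikes at each of its $0$-marks. If it has received total weight at most $x$ since its last spike, it can spike only at an $x$-mark.
\item[(R2)] Let $x\le m/2$. If a neuron receives total weight at least $x$ during $[s,s']$ and has an $x$-mark at $s''>s'$, then it spikes in $(s,s'']$.
\end{itemize}

A \emph{circuit} is a finite family of gates in which each gate is an input of at most $d$ others. A \emph{labelling} gives each gate $v$ a value $\sigma_v\in\{0,1\}$, in such a way that $\sigma_v=1$ exactly when all inputs of $v$ have label $0$. For integer $t$, \emph{block} $t$ is the interval $(t-1,t]$. A gate of label $1$ is \emph{correct at time} $t$ if its output spikes in every block of $(t-h,t]$. A gate of label $0$ is correct at time $t$ if its output spikes at most once in $(t-h,t]$.

To write a labelling into the network, we modify the noise of the output neurons in each block of $(-4h,0]$. If $\sigma_v=1$ we add an independent, uniformly distributed $0$-mark. If $\sigma_v=0$ we delete all $m$-marks. Let $\PP_\sigma$ be the law of the modified noise. Under $\PP_\sigma$ the process is the stationary one up to time $-4h$, and every gate is correct at the times $-3h,\dots,0$. Each modification has a density with respect to the original law, with second moment $1+1/\psi(0)$ or $e^{\psi(m)}$ respectively. The network itself does not depend on $\sigma$.

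\subsection{Technical results}
For a given gate and block, we use the following counts.
\begin{itemize}
\item $\Sigma$ is the number of source spikes.
\item $\chi$ is the number of $x_0$-marks of the output.
\item $\zeta$ is the total number of $0$-marks of the line, the pools and the collectors.
\item $\beta$ is the number of pairs of consecutive $nw$-marks of a collector between which some neuron of its pool has no $b$-mark, summed over the collectors.
\end{itemize}
They depend only on the noise of that gate in that block. A spike of a pool neuron is \emph{free} if the neuron has received no flush since its previous spike.

\begin{lemma}\label{coll}
Suppose that in a block the inputs of a gate spike $Y$ times in total, and that a pool has $F$ free spikes. Then its collector spikes at most
\[
3\big(p(Y+p+\zeta)+F+\zeta+\beta+1\big)
\]
times in that block.
\end{lemma}

\begin{proof}
Apart from the first one in the block, each spike of a neuron occurs at a $0$-mark or follows an input received since its previous spike. So each line neuron spikes at most $Y+p+\zeta$ times, and the pool has $B\le p(Y+p+\zeta)$ flushes.

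Consider the $q$ intervals between consecutive spikes of the collector in the block. Call one \emph{plain} if it contains no flush and no free spike. In a plain interval each pool neuron spikes at most once, so by (R1) the right endpoint is an $nw$-mark.

Take three consecutive plain intervals, and suppose that the third does not end at a $0$-mark. Then some pool neuron spikes in the third. This spike is not free, so the neuron received a flush before the second interval and has not spiked since. By (R2) it has no $b$-mark in the second interval. Both endpoints of that interval are $nw$-marks, so it contributes to $\beta$.

Splitting the intervals into disjoint consecutive triples gives $\lfloor q/3\rfloor\le B+F+\zeta+\beta$. The number of spikes is at most $q+1\le3(\lfloor q/3\rfloor+1)$.
\end{proof}

For $0\le j<j'\le p$, let $\theta_{j,j'}(s)$ be the time reached from $s$ by waiting for the next $a$-mark of $A_{j+1}$, then of $A_{j+2}$, and so on up to $A_{j'}$. Divide a block into five equal consecutive intervals $J_1,\dots,J_5$. The block is \emph{regular} for the gate $v$ if the following hold.
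\begin{itemize}
\item[(a)] $\Sigma\le\lambda^2$, and there are source spikes in $J_1$ and in $J_3$. In each pool, at least $n/2$ neurons have $u$-marks in both $J_2$ and $J_4$.
\item[(b)] If $\sigma_v=1$, the output has a $Qx_0$-mark in $J_5$. If $\sigma_v=0$, then $\chi=0$.
\item[(c)] The source spikes are more than $2\eta$ away from each other and from the ends of the block. Each pool has at most $n\sqrt\eta$ $u$-marks within time $2\eta$ after one of these spikes.
\item[(d)] $|\theta_{j,j'}(s)-s-(j'-j)/k|\le\eta$ for all $j<j'$ and all $s$ in the closed block.
\item[(e)] $\zeta=0$.
\item[(f)] Between any two $\lambda^2u$-marks of a pool in the block, its collector has a $w$-mark.
\item[(g)] $\beta=0$.
\end{itemize}
Let $Y_v(t)$ be the number of output spikes of $v$ in block $t$. There is a \emph{fault} at $(v,t)$ if block $t$ is not regular for $v$, or if $Y_v(t)>G$. The second possibility depends on the whole network, and the point of the next lemma is that it can still be controlled.

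\begin{lemma}\label{faults}
Given $d$ and $\varepsilon>0$, the parameters can be chosen so that, for every $m\ge m_0$, every labelled circuit and every finite set $\mathcal A$ of pairs $(v,t)$,
\[
\PP_\sigma(\text{there is a fault at every point of }\mathcal A)\le\varepsilon^{|\mathcal A|}.
\]
\end{lemma}

\begin{proof}
We first check that each of (a)--(g) can be made arbitrarily likely by one parameter, uniformly in the later ones.

Conditions (a) and (b) fail with probability $O(1/\lambda+de^{-\lambda/5})$, by Markov's inequality. Condition (c) fails with probability $O(d\lambda^2\sqrt\eta)$, since the mean number of marks in question is at most $4\lambda^2\eta n$. In (d), for fixed $s$, the variable $\theta_{j,j'}(s)-s$ is a sum of at most $hk$ independent exponential variables of rate $k$. It deviates from its mean by $\eta/2$ with probability exponentially small in $k$. As $\theta_{j,j'}$ is nondecreasing, a union bound over $j,j'$ and a grid of mesh at most $\eta/2$ makes (d) likely for large $k$. The number of neurons in (e) is fixed before $x_0$, so $\E\zeta\to0$ as $x_0\to\infty$. Finally $\psi$ is unbounded, so (f) and (g) become likely as $w\to\infty$ and then $b\to\infty$.

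Regularity of block $t$ depends only on the noise of the gate in blocks $t,\dots,t+h$. Given $\varepsilon_1>0$, we can therefore arrange that all the points of any set $\mathcal A$ are irregular with probability at most $\varepsilon_1^{|\mathcal A|}$.

We turn to the counts $Y_v$. Apart from the first one in the block, a free spike of a neuron needs a $0$-mark or a new source spike. So $F\le n(1+\Sigma)+\zeta$. Since $n\ge p^2+2$, Lemma \ref{coll} bounds the count of a collector by $3pY+3n(2+\Sigma+\zeta+\beta)$. By (R1), the output spikes at most $1+\chi+U/x_0$ times, where $U$ is the weight it receives in the block. Using $n\ge2dQ'p$, we get
\begin{equation}\label{lin}
Y_v(t)\le\xi_v(t)+\frac1{2d}\sum_{v'\text{ input of }v}Y_{v'}(t),\qquad \xi_v(t)=Q'(3+\chi+\Sigma+\zeta+\beta).
\end{equation}

The variables $\xi_v(t)$ are independent. Once $\E\zeta\le1$, the sum $\chi+\Sigma+\zeta$ is dominated by one plus a Poisson variable of mean $2\lambda+2$. As $b\to\infty$, the variable $\beta$ tends to zero, and it is bounded by a Poisson variable that does not depend on $b$. By dominated convergence, for large $b$ we have $\E_\sigma e^{2\xi_v(t)}\le K$, where $K$ depends only on $d$ and $\lambda$. We may thus fix $G$, directly after $\lambda$, so that $Ke^{-G}\le\varepsilon_1$.

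The matrix in \eqref{lin} has row and column sums at most $1/2$. Iterating gives
\[
\sum_{(v,t)\in\mathcal A}Y_v(t)\le\sum_{v,t}\gamma_{v,t}\,\xi_v(t),\qquad 0\le\gamma_{v,t}\le2,\qquad \sum_{v,t}\gamma_{v,t}\le2|\mathcal A|,
\]
with deterministic coefficients. By the inequalities of Markov and Jensen,
\[
\PP_\sigma\big(Y_v(t)>G\text{ on }\mathcal A\big)\le e^{-G|\mathcal A|}\prod_{v,t}K^{\gamma_{v,t}/2}\le\varepsilon_1^{|\mathcal A|}.
\]
If all points of $\mathcal A$ are faults, at least half of them are of the same kind. This has probability at most $(4\sqrt{\varepsilon_1})^{|\mathcal A|}$, and we take $\varepsilon_1=\varepsilon^2/16$.
\end{proof}

\begin{lemma}\label{gate}
Suppose that neither $v$ nor any of its inputs has a fault in a block of $(t-3h,t+h]$. Then $v$ is correct at time $t$ in each of the following cases.
\begin{itemize}
\item[(1)] $\sigma_v=1$, and all inputs of $v$ are correct at the times $t-h,\dots,t-1$.
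\item[(2)] $\sigma_v=0$, and some input with label $1$ is correct at the times $t-h,\dots,t-1$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The line.} At time $t-3h$, put a token on each line neuron that has received an input since its last spike. Afterwards, create a token on $A_1$ at each input spike. When $A_j$ spikes, move all its tokens to $A_{j+1}$, or remove them if $j=p$. By (e), every spike of the line in $(t-3h,t+h]$ moves at least one token.

By (R2), a token leaves a neuron no later than its next $a$-mark. By (d), a token present or created by time $t$ makes each step in time at most $1/k+\eta\le2\eta$, and leaves the line in time less than $h$. In particular the initial tokens are gone by time $t-2h$.

Consider a token created at $s_0\in(t-2h,t]$, and let $s_j$ be the time at which it leaves $A_j$. We claim that
\begin{equation}\label{delay}
|s_j-s_0-j/k|\le1/2\qquad(1\le j\le p).
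\end{equation}
The upper bound follows from $s_j\le\theta_{0,j}(s_0)$. For the lower bound, (R1) gives $s_j=\theta_{j-1,j}(s_{j-1})$ unless $A_j$ has received two or more inputs since its previous spike. In that case the token is joined by a new one, and the two stay together afterwards. At most $4hdG$ tokens are created in $(t-3h,t+h]$, so there are at most $4hdG$ exceptional steps. Apply (d) to each run between them. The total loss is at most $(4hdG+1)(\eta+1/k)\le1/2$, which proves \eqref{delay}.

\emph{Case (1).} Fix a block $(s-1,s]\subset(t-h,t]$. Tokens created up to time $s-1-h$ have left the line before this block. By \eqref{delay}, a later token created at $s_0\le s$ can flush pool $r$ only during
\[
[s_0+5r-\tfrac72,\ s_0+5r+\tfrac12].
\]
It therefore flushes at most one pool during the block, and none if $s_0>s-1$. The inputs have label $0$ and are correct at time $s-1$, so at most $d$ tokens are created in $(s-1-h,s-1]$. Hence one of the $d+1$ pools is not flushed during the block.

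By (a) and (R2), at least $n/2$ neurons of this pool spike in $J_1\cup J_2$ and again in $J_3\cup J_4$. By (R1), the spikes in $J_3\cup J_4$ occur at $\lambda^2u$-marks. By (f), the collector spikes between any two of them, so at least $n/4$ times. The output thus receives weight at least $Qx_0$ during $J_3\cup J_4$. By (b) and (R2), it spikes in the block.

\emph{Case (2).} Here a token is created in every block of $(t-2h,t-1]$. Let $s\in[t-h-1,t]$ and fix a pool $r$. Some token is created in $(s-5r+\frac12,s-5r+\frac52]$. By \eqref{delay}, it leaves $A_{(5r-3)k}$ by time $s$, and $A_{5rk}$ after time $s$. So pool $r$ is flushed in $(s,s+2\eta]$.

Consequently, a free spike in $(t-h,t]$ comes less than $2\eta$ after the previous spike of the same neuron. By (e) a source has spiked in between, and by (c) there is only one such spike. By (R1), the free spike is a $u$-mark within $2\eta$ after a source spike. Hence $F\le n\sqrt\eta$ in each block.

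By Lemma \ref{coll}, (e), (g) and \eqref{par}, each collector spikes at most $6n\sqrt\eta$ times per block. The output therefore receives at most $2hQ'\sqrt\eta\,x_0\le x_0$ during $(t-h,t]$. A second output spike in this interval would be at an $x_0$-mark, and (b) excludes this.
\end{proof}

We also need an expander code \cite{SS}. We include the standard argument.

\begin{lemma}\label{code}
There is $\alpha>0$ such that, for all large $L$, there is a system of at most $L/2$ parity checks on $L$ bits with the following properties. Each bit lies in $64$ checks, and each check contains at most $256$ bits. Distinct codewords differ in more than $2\alpha L$ bits. Finally, let $\Phi(S)$ be the set of bits $z$ such that at least $32$ checks of $z$ meet $S\setminus\{z\}$. Then $|S|\le\alpha L$ implies $|\Phi(S)|\le\alpha L/4$.
\end{lemma}

\begin{proof}
Let each bit choose $64$ distinct checks at random among $\lfloor L/4\rfloor$. A given set of $s$ bits meets fewer than $62s$ checks with probability at most $2^{64s}(512s/L)^{2s}$. There are at most $(eL/s)^s$ such sets. So for small $\alpha$ there is a choice in which every set $U$ with $|U|\le2\alpha L$ meets at least $62|U|$ checks. Splitting large checks into parts of size at most $256$ preserves this property, and leaves at most $L/2$ checks.

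For such a set $U$, at most $4|U|$ of its $64|U|$ incidences are with checks that contain two or more bits of $U$. In particular, a nonempty $U$ is not the support of a codeword. If $S'\subset\Phi(S)$ and $|S|,|S'|\le\alpha L$, taking $U=S\cup S'$ gives $32|S'|\le8\alpha L$. This proves the last assertion.
\end{proof}

\subsection{proof of Theorem \ref{large}}
The bound $C_N\le e^{CN}$ follows from \eqref{doeblin} and Lemma \ref{mixPI}.

\emph{The network.} Take the code of Lemma \ref{code}, which has at least $2^{L/2}$ words. For each bit $z$, each of its checks predicts a value for $z$, namely the parity of the other bits of the check. Let $F_z$ be the majority of the $64$ predictions, with ties resolved to $0$. Every codeword $\sigma$ satisfies $F_z(\sigma)=\sigma_z$.

We realise $F_z$ in three layers, in the hazard-free form of \cite{Hu}. The first layer has one gate for each variable of $F_z$, and negates it. The second has one gate for each clause implied by $F_z$, with the literals of the clause as inputs. Here a clause is a disjunction of literals on distinct variables of $F_z$. The third layer is a single \emph{top gate}, whose inputs are all the clause gates. The variable $z'$ is read from the top gate of $z'$.

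This is a circuit for an absolute constant $d$, with a bounded number of gates per bit. Each codeword $\sigma$ defines a labelling in which the top gate of $z$ has label $\sigma_z$. We call $z$ correct when its top gate is.

Say that a set $S$ of variables of $F_z$ \emph{forces} $z$ if $F_z(\sigma')=\sigma_z$ whenever $\sigma'$ agrees with $\sigma$ on $S$. Suppose that the bits of such a set are correct at the times $t-3h,\dots,t-1$. Suppose also that the gates of $z$ and their inputs have no fault in $(t-5h,t+h]$. We claim that $z$ is correct at time $t$.

By Lemma \ref{gate}, all literals on $S$ are correct at the times $t-2h,\dots,t-1$. If $\sigma_z=0$, the literals on $S$ that are false at $\sigma$ form a clause implied by $F_z$. Its gate has label $1$ and is correct at the times $t-h,\dots,t-1$. If $\sigma_z=1$, every implied clause contains a literal on $S$ that is true at $\sigma$. Then all clause gates are correct at those times. In both cases one more application of Lemma \ref{gate} proves the claim.

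\emph{Proof of (i).} Divide the positive integers into epochs of $3h$ consecutive times. For an epoch, let $\mathcal F$ be the set of bits for which the above condition on faults fails at some time of the epoch. There is an absolute constant $R_1$ such that at most $R_1L$ pairs $(v,t)$ are relevant to an epoch, and each affects at most $R_1$ bits. By Lemma \ref{faults},
\[
\PP_\sigma(|\mathcal F|>\alpha L/4)\le2^{R_1L}\varepsilon^{\alpha L/(4R_1)}\le e^{-2L}
\]
if $\varepsilon$ is a small enough absolute constant. This fixes the parameters of the gate.

Suppose that $|\mathcal F|\le\alpha L/4$. Let $S$ be the set of bits that are incorrect at one of the $3h$ times before the epoch, and suppose that $|S|\le\alpha L/2$. For the first epoch $S$ is empty. Let $T_j$ be the set of bits that are incorrect at one of the first $j$ times of the epoch. A bit outside $\Phi(S\cup T_{j-1})$ has at least $33$ checks whose other bits avoid $S\cup T_{j-1}$, and these bits force it. Since $\Phi$ is increasing, the claim gives
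\[
T_j\subset\mathcal F\cup\Phi(S\cup T_{j-1}).
\]
By Lemma \ref{code} and induction, $|T_j|\le\alpha L/2$ for all $j$. So the hypothesis on $S$ holds for the next epoch.

It follows that, with $\PP_\sigma$-probability at least $1-e^{-L}$, at most $\alpha L/2$ bits are incorrect at each integer time in $[1,e^L]$. In a window $(t-h,t]$, read the bit $z$ as $1$ if its top gate spikes at least twice, and as $0$ otherwise. Then take the nearest codeword. On the above event this rule returns $\sigma$.

The noise after time $0$ is unmodified and independent of $X_0$. Hence some deterministic initial configuration $x_\sigma$ achieves the same probability for the windows contained in $(0,e^L]$. For some $R$ depending only on $\phi$, the network has at most $RL$ neurons and degrees at most $R$. We take $L=\lfloor N/R\rfloor$ and add isolated neurons. Returning to the original unit of time gives (i), with $\tau=h/(\lambda\phi(x_0))$.

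\emph{Proof of (ii).} We keep the rescaled time, which changes $C(W)$ by a constant factor only. Let $\mu_\sigma$ be the law of $X_0$ under $\PP_\sigma$. The noise was modified in $O(L)$ independent places, so $\mu_\sigma$ has a density of norm at most $e^{C_1L}$ in $L^2(\pi)$, with $C_1$ independent of $L$. Since
$\frac{d}{dt}\Var_\pi(P_tf)=-2\pi(\Gamma(P_tf,P_tf))$,
inequality \eqref{PI} gives
\[
|\mu_\sigma(P_tf)-\pi(f)|\le e^{C_1L-t/C(W)}\qquad\text{for }0\le f\le1 .
\]
Take two codewords $\sigma\ne\sigma'$. Let $f(x)$ be the probability, starting from $x$, that the window $(0,h]$ is decoded as $\sigma$. For $t=\lfloor e^L\rfloor-h$ we have shown that $\mu_\sigma(P_tf)-\mu_{\sigma'}(P_tf)\ge1/2$. Therefore $C(W)\ge t/(C_1L+2)$, which is at least $e^{L/2}$ for large $L$. \qed

\end{document}
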